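\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xopt}{x_{opt}}

\title{A short proof of the hardness of online learning\\ for min-max discrete problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the complexity of online learning for nonlinear discrete problems. Bampis, Christou, Escoffier and Thang proved that if a cardinality minimization problem has an $NP$-hard gap of ratio $r$, then its online min-max version has no polynomial time vanishing $\alpha$-regret algorithm for any $\alpha<r$, unless $NP=RP$. In the first part, we give a shorter proof of this theorem at full strength. We keep their random weights but inspect only one solution of the learner. The whole analysis then consists in bounding, from below and from above, the probability that this solution contains one random element. The same bounds turn the learner into a randomized approximation algorithm.

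In the second part, we reprove their vanishing regret theorem for generalized knapsack. A rounding step and one recurrence replace the perturbed leader framework and its FPTAS oracle.
\end{abstract}

\section{Introduction}

In online learning, an algorithm makes a sequence of decisions and learns the cost of each one only after making it. Its \emph{regret} is the amount by which its total cost exceeds that of the best fixed decision. When the latter cost is first multiplied by a factor $\alpha$, one speaks of \emph{$\alpha$-regret}. The aim is to make this quantity sublinear in the number of rounds.

Combinatorial problems have exponentially many decisions, so the main obstacle is the running time. For linear costs, an efficient exact offline algorithm is enough to overcome it, as shown by Kalai and Vempala~\cite{KV}. Bampis, Christou, Escoffier and Thang~\cite{BCET} showed that min-max costs behave differently. Their main theorem makes many min-max problems hard to learn, although each single instance is easy to solve. They also showed that a nonlinear generalization of knapsack can be learned efficiently.

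This note is about the proofs of these results. We consider two questions:
\begin{itemize}
\item $(Q1)$: How much of the learner's play must be analyzed in order to prove the hardness theorem?
\item $(Q2)$: Does the knapsack result need an optimization oracle?
\end{itemize}

\subsection{The online learning framework}

We work in the model of~\cite{BCET}. An instance of size $n$ specifies a nonempty set $\cX$ of feasible solutions. In round $t$, the learner selects $x^t\in\cX$ using its own random coins and the earlier cost functions. It is then shown a cost function $f^t\ge 0$ and pays $f^t(x^t)$.

\begin{definition}\label{def:regret}
A learner is a \emph{polynomial time vanishing $\alpha$-regret algorithm} if it computes $x^t$ in time polynomial in $n$ and $t$, and there are a polynomial $p\geq 1$ and a constant $0\le c<1$ such that
\[
\EE\Big[\sum_{t=1}^T f^t(x^t)\Big]\;\le\;\alpha\sum_{t=1}^T f^t(z)+p(n)T^c
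\]
for every $T$, every fixed sequence $f^1,\dots,f^T$ and every $z\in\cX$.
\end{definition}

The sequence is fixed in advance, so the adversary is oblivious. A guarantee for $\alpha$ implies one for every larger factor, and we assume $\alpha\ge1$ throughout. For $\alpha=1$ we speak of \emph{vanishing regret}; this notion is defined symmetrically for rewards. Given $\delta>0$, the horizon
\[
T_\delta=\lceil p(n)/\delta\rceil^{\lceil 1/(1-c)\rceil}
\]
is polynomial in $n$ and $1/\delta$, and for $T=T_\delta$ the additive term $p(n)T^c$ is at most $\delta T$.

\subsection{Our contribution}

In Section~\ref{sec:hard}, we prove the main theorem of~\cite{BCET} (Theorem~1 there) and answer $(Q1)$: one round is enough. The original reduction tests all $T$ solutions of the learner. Its analysis writes failure as an intersection of $T$ events, bounds this by a tail event for the total size of the solutions, applies Markov's inequality, and converts expected sizes into expected costs. We test the solution of one random round. The intersection, the total size and the passage through expected sizes then disappear, and the analysis becomes the single line~\eqref{eq:main}. That line also covers problems without a gap (Corollary~\ref{cor:approx}).

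The gain should not be overstated. The original proof is already elementary, and ours is a leaner argument built on the same idea, rather than a new source of hardness. The random weights are those of~\cite{BCET}, and the first inequality of~\eqref{eq:main} is a first-moment bound that takes over the role of Markov's inequality.

In Section~\ref{sec:knap}, which is independent of the rest, we answer $(Q2)$ in the negative. Here the method does differ from that of~\cite{BCET}, and the regret bound improves by a factor of order $\sqrt n$.

\subsection{Further related works}

Running a learner on independent samples in order to solve an offline problem is known as online-to-batch conversion~\cite{Littlestone,CCG}. Returning the decision of a uniformly random round is a standard form of it, which goes back at least to Helmbold and Warmuth~\cite{HW}. We borrow this device, and prove what we need about it.

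Daskalakis and Syrgkanis~\cite{DS} used independent samples to prove a general transfer theorem from additive inapproximability to the hardness of vanishing regret. Roughgarden and Wang~\cite{RW} derived hardness of approximate regret for reserve prices from offline hardness. Fotakis, Piliouras and Skoulakis~\cite{FPS} did the same for dynamic clustering. For the theorem considered here, the simplest earlier proof that we know is the one in the arXiv version of~\cite{BCET}.

Implementing the Hedge algorithm of Freund and Schapire~\cite{FS} by dynamic programming is also a known technique. See Takimoto and Warmuth~\cite{TW}, and Rahmanian, Warmuth and Vishwanathan~\cite{RWV}, who treat knapsack with a fixed integer capacity. Dyer~\cite{Dyer} combined rounding with dynamic programming to sample knapsack solutions. Section~\ref{sec:knap} applies these ideas to changing capacities with a penalty.

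\section{Hardness of online learning for min-max problems}\label{sec:hard}

\subsection{General reduction}

An instance of a \emph{cardinality minimization problem} $\cP$ describes a nonempty family $\cX$ of feasible subsets of an $n$-element set $\cU$. We write $\xopt$ for a smallest feasible set. The decision problem asks whether $|\xopt|\le k$ for a given integer $k$. In \emph{online min-max-$\cP$}, the family $\cX$ stays fixed, round $t$ brings non-negative weights $w^t$ on $\cU$, and
\[
f^t(x)=\max_{u\in x}w^t(u),\qquad f^t(\emptyset)=0 .
\]
As in~\cite{BCET}, $n$ also measures the size of the instance. Nothing below changes if the time and regret bounds are polynomial in the encoding length instead.

\begin{definition}
For $0\le A<B\le1$, the problem \emph{$[A,B]$-Gap-$\cP$} is to distinguish the instances with $|\xopt|\le An$ (answer \texttt{Yes}) from those with $|\xopt|\ge Bn$ (answer \texttt{No}).
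\end{definition}

In the following statement, $B/A$ is read as $+\infty$ when $A=0$.

\begin{theorem}[\cite{BCET}]\label{th:main}
Suppose that $[A,B]$-Gap-$\cP$ is $NP$-hard, and let $\alpha<B/A$. If online min-max-$\cP$ has a randomized polynomial time vanishing $\alpha$-regret algorithm, then $NP=RP$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Sampling one solution of a learner $\cO$}\label{alg:sample}
Let $T=T_\delta$. Draw $u_1,\dots,u_T\in\cU$ and $\tau\in\{1,\dots,T\}$ uniformly and independently.\\
Run $\cO$, giving in round $t$ weight $1$ to $u_t$ and weight $0$ to the other elements.\\
\Return $x=x^\tau$.
\end{algorithm}

\begin{proof}
Let $\cO$ be the learner, and fix rational constants $\delta>0$ and $b$ with $\alpha A+\delta<b\le B$. Compute a feasible set $x$ by Algorithm~\ref{alg:sample}, and answer \texttt{Yes} if and only if $|x|<bn$. This takes polynomial time\footnote{If only fair coins are available, make each of the $T+1$ draws by rejection sampling with at most $\lceil\log_2(2T+2)\rceil$ attempts, and return $x^1$ if some draw fails. With probability at least $1/2$ none fails, and conditionally on this the distribution is exact. This at most doubles the number of repetitions needed.} and is always correct on a \texttt{No} instance.

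On a \texttt{Yes} instance, with $u=u_\tau$, we have
\begin{equation}\label{eq:main}
b\cdot\PP\big[\,|x|\ge bn\,\big]\;\le\;\PP[u\in x]\;\le\;\alpha\,\PP[u\in\xopt]+\delta\;\le\;\alpha A+\delta .
\end{equation}
The outer inequalities hold because $u$ is uniform and independent of $x$: whatever the value of $\tau$, the learner selects $x^\tau$ before it sees $u_\tau$. The middle inequality is the regret guarantee for $z=\xopt$, averaged over $u_1,\dots,u_T$ and divided by $T$, since the cost of a set in round $t$ is the indicator that it contains $u_t$.

Hence the error probability is at most the constant $(\alpha A+\delta)/b<1$. A constant number of repetitions puts the gap problem in $RP$, and so $NP=RP$.
\end{proof}

\subsection{Consequences}

Algorithm~\ref{alg:sample} does not use $b$, and the first two inequalities of~\eqref{eq:main} hold for every instance and all $b,\delta>0$. We may therefore choose $b$ in terms of the unknown optimum. This gives the next statement, whose last sentence is Corollary~3 of~\cite{BCET}. The calculation is in Appendix~\ref{app:cor}.

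\begin{corollary}\label{cor:approx}
Let $\alpha\ge1$ be rational, and suppose that online min-max-$\cP$ has a polynomial time vanishing $\alpha$-regret algorithm. Then a randomized polynomial time algorithm returns a feasible set which, with probability at least $1/2$, has size at most $\alpha|\xopt|$. In particular, if $\cP$ is $NP$-complete, then vanishing regret in polynomial time implies $NP=RP$.
\end{corollary}

For online min-max vertex cover, \cite{BCET} achieves vanishing $2$-regret and shows that the factor $2$ is optimal unless Unique Games is in $RP$. A recent preprint~\cite{OpenAI} states that $[\frac12+\frac1m,\,1-\frac1m]$-Gap-Vertex-Cover is $NP$-hard for every fixed integer $m\ge5$. Given that result, Theorem~\ref{th:main} excludes every $\alpha<2$ assuming only $NP\ne RP$. This update is due to~\cite{OpenAI} and does not depend on which proof of Theorem~\ref{th:main} is used.

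\section{Generalized knapsack without an optimization oracle}\label{sec:knap}

We turn to the result of~\cite{BCET} with the longest proof (Theorem~6 there).

\begin{definition}
In \emph{online generalized knapsack}, there are $n$ items with fixed weights $w_i\ge0$ and a fixed penalty rate $\lambda\ge0$. Round $t$ brings profits $p^t_i\ge0$ and a capacity $C^t\ge0$. Every set $S$ of items is feasible, and its reward is
\[
f^t(S)=\sum_{i\in S}p^t_i-\lambda\max\{0,\,w(S)-C^t\},\qquad\text{where } w(S)=\sum_{i\in S}w_i .
\]
\end{definition}

The regret necessarily scales with the range of the rewards, as it does in~\cite{BCET}. We let $M>0$ be a known upper bound on $\lambda\sum_i w_i$ and on every $\sum_i p_i^t$.

\begin{theorem}\label{th:knap}
Online generalized knapsack has a polynomial time algorithm with expected regret $O(M\sqrt{nT})$.
\end{theorem}

The proof in~\cite{BCET} gives $O(Mn\sqrt T)$. It extends the Generalized Follow the Perturbed Leader algorithm~\cite{Dudik} to multiplicative errors, constructs a translation matrix, and calls an FPTAS for knapsack with convex penalties. We instead round the data to small integers and run Hedge on all $2^n$ sets. The penalty depends on a set only through its total weight, so one recurrence suffices to sample from the Hedge distribution. The full proof is in Appendix~\ref{app:knap}.

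\section{Conclusion}

We have derived the hardness of online min-max problems from two bounds on one probability. The only property of the objective that we used is its value on unit weight vectors, so the proof applies unchanged to every $\ell_q$ norm of the selected weights. A natural question is for which problems the converse of Corollary~\ref{cor:approx} holds, as it does for vertex cover with $\alpha=2$.

\appendix

\section{Proof of Corollary~\ref{cor:approx}}\label{app:cor}

\begin{proof}
Let $s$ be the denominator of $\alpha$. Run Algorithm~\ref{alg:sample} independently $2sn$ times with $\delta=1/(2sn)$, and return the smallest set obtained.

Put $m=\lfloor\alpha|\xopt|\rfloor+1$, so that $\alpha|\xopt|\le m-1/s$. A run fails exactly when $|x|\ge m$, which is impossible if $m>n$. If $m\le n$, the first two inequalities of~\eqref{eq:main} with $b=m/n$ give
\[
\PP\big[\,|x|\ge m\,\big]\le\frac{\alpha|\xopt|+\delta n}{m}\le1-\frac1{2sm}\le1-\frac1{2sn}.
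\]
So the probability that all runs fail is at most $1/e$. For $\alpha=1$, comparing the size of the returned set with $k$ puts $\cP$ in $RP$.
\end{proof}

\section{Proof of Theorem~\ref{th:knap}}\label{app:knap}

We use the standard guarantee for Hedge (\cite[Theorem~2.2]{CL}, rescaled). Suppose that there are $N$ actions, whose rewards are fixed in advance and lie in an interval of length $D$. Let $\eta>0$, and in each round play an action with probability proportional to $e^{\eta G}$, where $G$ is its total past reward. Then the expected regret after at most $T$ rounds is at most
\[
\frac{\ln N}{\eta}+\frac{\eta TD^2}{8}.
\]

\begin{proof}
Assume first that $T$ is known, and let $K=nT$.

\emph{Rounding.} Multiply the profits by $K/M$, multiply the weights and capacities by $\lambda K/M$, and set the penalty rate to $1$. This multiplies every reward by $K/M$. Now round all profits, weights and capacities down to integers. Each reward changes by at most $n+1$, so the regret changes by at most $2(n+1)T\le4K$. From here on we use the rounded data. The total weight is at most $K$, and all rewards lie in $[-K,K]$.

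\emph{Regret.} Let $L=\lceil K\sqrt{T/n}\,\rceil$ and $\beta=1+1/L$. Run Hedge on the $2^n$ sets with $\eta=\ln\beta$. Since $(\ln2)/L\le\eta\le1/L$, its expected regret is at most
\[
nL+\frac{TK^2}{2L}\le 3K\sqrt{nT}.
\]
For the original data, the expected regret is therefore at most $3M\sqrt{nT}+4M$.

\emph{Sampling.} In round $t$, put $P_i=\sum_{s<t}p_i^s$ and $H(z)=\sum_{s<t}\max\{0,z-C^s\}$, and write $P(S)=\sum_{i\in S}P_i$. We must draw $S$ with probability proportional to $\beta^{P(S)-H(w(S))}$. For $0\le i\le n$ and integers $0\le z\le w_1+\dots+w_i$, define $Z_i(z)$ by
\[
Z_n(z)=\beta^{-H(z)},\qquad Z_{i-1}(z)=Z_i(z)+\beta^{P_i}Z_i(z+w_i).
\]
Scan the items in order. If those taken before item $i$ have total weight $z$, leave out item $i$ with probability $Z_i(z)/Z_{i-1}(z)$, and take it otherwise. The product of the probabilities of these choices telescopes. Thus $S$ is drawn with probability $\beta^{P(S)-H(w(S))}/Z_0(0)$, as required.

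\emph{Running time.} The table has at most $(n+1)(K+1)$ entries. Each is a sum of at most $2^n$ powers of $\beta$ with integer exponents in $[-KT,KT]$, hence a rational number of polynomial length. With fair coins, we can sample in polynomial time to within total variation distance $1/T$ per round, which adds at most $2M$ to the regret.

Finally, if $T$ is unknown, restart the algorithm with horizons $1,2,4,\dots$. The regret bounds of the phases sum to $O(M\sqrt{nT})$. Round $t$ belongs to a phase with horizon at most $t$, so it takes time polynomial in $t$ and the input size.
\end{proof}

\end{document}
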